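# Sharp Bounds on the Number of Salient Interaction Primitives in DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many salient Harsanyi interactions a deep neural network (DNN) with $n$ input variables can encode when its interactions have order at most $M$. Under three conditions, Ren et al. (2024) bounded the number of $k$-order interactions of strength at least $\tau$ by $O(n^{p+\delta}/(\tau|\eta^{(k)}|))$. Here $p$ measures robustness to masking, while the exponent $\delta$ and the non-cancellation ratio $\eta^{(k)}$ depend on the sample. We strengthen this theorem in two ways.

(i) Under the same conditions, $n^{p+\delta}$ can be replaced by $n^{\lfloor p\rfloor}\min\{M^2,n\}^{k-\lfloor p\rfloor}$ for $k>p\ge1$. This is optimal in both $n$ and $M$.

(ii) If the output changes by at most $B$ relative to the fully masked sample, the order condition alone gives at most $(CM/k)^{2k}(B/\tau)^{2k/(k+1)}$ salient $k$-order interactions, where $C$ is an absolute constant. Neither $n$ nor $\eta^{(k)}$ appears. Together with the trivial bound $\binom nk$, this is optimal up to a factor $e^{O(k)}$ for $n\ge 2k$ and $\tau\le 8^{-k}B$, even among DNNs satisfying all three conditions.

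## 1 Introduction

A basic question in explainable AI is whether the output of a DNN can be described by a short list of symbolic patterns. Harsanyi interactions make this question precise. They write the output on every masked version of a sample as a sum of AND patterns, and experiments find that few of these patterns have large effects (Li & Zhang, 2023).

Ren et al. (2024) proposed three conditions to account for this observation. (i) Interactions above some order $M$ vanish. (ii) The average output grows as variables are unmasked. (iii) This growth is no faster than a power $p$ of the number of unmasked variables. They derived a bound $O(n^{p+\delta}/(\tau|\eta^{(k)}|))$ on the number of salient $k$-order interactions. They left open both a tighter bound and a precise description of when sparsity fails.

Two quantities in their bound are not controlled by the conditions. The exponent $\delta$ is defined from the interactions themselves, and its estimate involves a denominator that is only shown to be non-zero. The ratio $\eta^{(k)}$ vanishes when positive and negative effects cancel, and the bound is then void.

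We remove both. First, we find **the exact growth rate allowed by the three conditions**. For fixed $M\ge p\ge 1$, the exponent of $n$ is $\lfloor p\rfloor$. Second, we prove **a bound that is independent of the input size and of cancellation**, together with a matching construction. Its proof rests on a sharp Bohnenblust–Hille-type inequality for the Taylor coefficients of a bounded polynomial at a vertex of the cube.

## 2 Related work

• *Sparsity of interactions.* The closest work is Ren et al. (2024), whose setting we adopt. Zhang, Ren & Lou (2026) study an optimized AND–OR decomposition under monotonicity and smoothness of the average output. Their bound is the value of an optimization problem, evaluated numerically, divided by a threshold and by an empirically measured cancellation ratio. Our results concern the Harsanyi interactions themselves. Fried (2026) describes games that are invisible to all semivalues, a phenomenon related to the limits of averaged conditions in Section 3.3.

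• *Coefficients of bounded polynomials.* The exponent $2k/(k+1)$ is due to Bohnenblust & Hille (1931). Versions for Walsh coefficients were proved by Blei (2001) and Defant et al. (2019), and Eskenazis & Ivanisvili (2022) used them to count large coefficients. Following Pellegrino & Teixeira (2026), Ivanisvili (2026) and Slote et al. (2026) obtained constants polynomial in the degree. Iyer et al. (2021) gave level-wise $\ell_1$ bounds that depend on $n$.

Walsh coefficients are derivatives at the *centre* of the cube, whereas interactions are derivatives at a *vertex*. The direct way to apply these inequalities is to bound the $k$-order part of the output by $O_k(M^{2k})B$ using Markov's inequality. This gives a count of order $M^{4k^2/(k+1)}(B/\tau)^{2k/(k+1)}$, whichever Bohnenblust–Hille constant is used. We obtain the optimal power $M^{2k}$.

• *Proof techniques.* Symmetrization followed by a Markov inequality is the method of Nisan & Szegedy (1994). Mixed norms, random colourings and random-sign examples are standard for Bohnenblust–Hille inequalities. In particular, Slote et al. (2026) use an $L^1$ estimate at level two and an $L^{4/3}$ estimate at level three, as we do. Their estimates come from hypercontractivity, whose constants degenerate near a vertex. Lemmas 2–4 below are our replacement for it.

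## 3 How many salient interactions can a DNN encode?

### 3.1 Overview of interactions

• **Definition.** Fix a DNN $v$ with scalar output and a sample $\boldsymbol x$ whose variables are indexed by $N=\{1,\dots,n\}$. Let $\boldsymbol x_S$ be the sample with the variables outside $S$ masked, and put $u(S)=v(\boldsymbol x_S)-v(\boldsymbol x_\emptyset)$. The interaction (Harsanyi, 1963) of $S$ is
$$I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}u(T),$$
and its *order* is $|S|$. Möbius inversion gives $u(S)=\sum_{T\subseteq S}I(T)$.

Every set function with $u(\emptyset)=0$ comes from a network. Indeed, take $v(\boldsymbol x)=\sum_S I(S)\,\mathrm{ReLU}(\sum_{i\in S}x_i-|S|+1)$, with sample $\mathbf 1$ and baseline $\mathbf 0$. We therefore describe examples by specifying $u$.

• **Quantities of interest.** The average output with $m$ unmasked variables is $\bar u^{(m)}=\mathbb E_{|S|=m}[u(S)]$. For a threshold $\tau>0$, let
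$$A^{(k)}=\sum_{|S|=k}I(S),\qquad \eta^{(k)}=\frac{A^{(k)}}{\sum_{|S|=k}|I(S)|},\qquad R^{(k)}=\#\{S:|S|=k,\ |I(S)|\ge\tau\}.$$
Thus $R^{(k)}$ counts the salient $k$-order interactions. Throughout, $1\le k\le M\le n$ and $q_k=2k/(k+1)$.

### 3.2 Proving sharp sparsity bounds

The conditions of Ren et al. (2024) are as follows.

**Assumption 1** (Bounded order). *$I(S)=0$ whenever $|S|>M$.*

**Assumption 2** (Monotonicity). *$\bar u^{(m')}\le\bar u^{(m)}$ for $0\le m'\le m\le n$.*

**Assumption 3** (Robustness). *$\bar u^{(m')}\ge(m'/m)^p\,\bar u^{(m)}$ for $0\le m'<m\le n$.*

Given Assumption 2, Assumption 3 with $p<1$ implies it with $p=1$. Moreover, $A^{(1)}=n\bar u^{(1)}$, so no exponent below one is possible. We therefore take $p\ge1$ and put
$$r=\lfloor p\rfloor,\qquad \Gamma_k=\begin{cases}n^k,&k\le r,\\[2pt] n^r\min\{M^2/k^2,\ n/k\}^{k-r},&k>r.\end{cases}$$

**Theorem 1** (Proven in Appendix B.1). *There are constants $C_p$, depending only on $p$, and $c_k>0$, depending only on $k$, with the following properties.*

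*(a) Under Assumptions 1–3, $\ |A^{(k)}|\le C_p\,600^k\,\Gamma_k\,\bar u^{(1)}$.*

*(b) For all $n,M,k,p$, some $u$ satisfying Assumptions 1–3 has $\bar u^{(1)}=1$ and $|A^{(k)}|\ge c_k\Gamma_k$.*

This replaces the estimate $O(n^{p+\delta})$ in Theorem 2 of Ren et al. by the true worst-case rate. We now count interactions in the two cases that they distinguish.

• **Case 1: The amount of cancellation is known.**

**Theorem 2** (Proven in Appendix B.2). *Under Assumptions 1–3, if $\eta^{(k)}\neq0$, then*
$$R^{(k)}\le C_p\,600^k\,\frac{\Gamma_k\,\bar u^{(1)}}{\tau|\eta^{(k)}|}.$$
*Conversely, let $k<n$, $\tau>0$ and $\eta\in(0,1]$. Some $u$ satisfying Assumptions 1–3 has $\bar u^{(1)}=1$, $|\eta^{(k)}|=\eta$, and*
$$R^{(k)}\ge\min\left\{\binom nk-1,\ \left\lfloor\frac{c_k\Gamma_k}{2\tau\eta}\right\rfloor\right\}.$$

• **Case 2: Effects may cancel arbitrarily.** The converse in Theorem 2 shows that average outputs cannot control $R^{(k)}$ in this case. It suffices, however, to measure the threshold against the size of the outputs. Let
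$$B=\max_{S\subseteq N}|u(S)|,\qquad \sigma^2=\max_m\mathbb E_{|S|=m}[u(S)^2].$$

**Theorem 3** (Proven in Appendix B.3). *There is an absolute constant $C$ such that Assumption 1 alone implies*
$$\sum_{|S|=k}|I(S)|^{q_k}\le\Big(\frac{CM}{k}\Big)^{2k}B^{q_k},\qquad \sum_{|S|=k}I(S)^2\le\Big(\frac{2eM}{k}\Big)^{2k}\sigma^2. \tag{1}$$
*Consequently,*
$$R^{(k)}\le\min\left\{\Big(\frac{CM}{k}\Big)^{2k}\Big(\frac B\tau\Big)^{\frac{2k}{k+1}},\ \Big(\frac{2eM}{k}\Big)^{2k}\Big(\frac\sigma\tau\Big)^2\right\}.$$

The first inequality in (1) is our main result. Since $(CM/k)^{2k}\le(2CM)^{2k}/(2k)!$, it bounds the total number of salient interactions by $e^{2CM}(B/\tau)^{2M/(M+1)}$ when $\tau\le B$, for every $n$.

### 3.3 When does sparsity fail?

Assumptions 2 and 3 cannot improve Theorem 3, even when the average output is exactly linear.

**Theorem 4** (Proven in Appendix B.4). *Let $n\ge2k$ and $0<\tau\le8^{-k}$. There is a function $u$ satisfying Assumptions 1–3 with $p=1$ such that $\bar u^{(m)}=m/(2n)$, $B\le1$, and*
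$$R^{(k)}\ge\left(\frac1{512}\min\Big\{\frac nk,\ \frac{M^2}{k^2}\,\tau^{-\frac2{k+1}}\Big\}\right)^k.$$
*The same holds with $\sigma\le1$ in place of $B\le1$ and $\tau^{-2/k}$ in place of $\tau^{-2/(k+1)}$.*

Rescale Theorem 4 and combine it with Theorem 3 and $\binom nk\le(en/k)^k$. For $n\ge2k$ and $\tau\le8^{-k}B$, the largest count among outputs bounded by $B$ is
$$\max R^{(k)}=\left(\Theta(1)\cdot\min\Big\{\frac nk,\ \frac{M^2}{k^2}\Big(\frac B\tau\Big)^{\frac2{k+1}}\Big\}\right)^k. \tag{2}$$
The implied constants are absolute. The maximum may be taken under Assumption 1 alone or under all three assumptions.

**Scenario 1: High order.** Fix $k$ and $\tau/B\le8^{-k}$. By (2), the salient fraction $R^{(k)}/\binom nk$ is guaranteed to tend to zero if and only if $M=o(\sqrt n)$.

**Scenario 2: Small threshold.** Fix $k$ and $M$. The same guarantee holds if and only if $(\tau/B)\,n^{(k+1)/2}\to\infty$.

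**Scenario 3: Noisy outputs.** Small noise may violate Assumption 1, but low orders remain sparse. Suppose $\max_S|u(S)-u'(S)|\le2^{-k-1}\tau$ for some $u'$ satisfying Assumption 1. Their $k$-order interactions differ by at most $\tau/2$. Applying Theorem 3 to $u'$ at threshold $\tau/2$ gives $R^{(k)}\le(CM/k)^{2k}(1+2B/\tau)^{q_k}$ for $u$.

## 4 Significance of the sharp bounds

• Ren et al. measured $p$ between about $0.9$ and $1.5$ on language models. Throughout this range, Theorem 1 gives $|A^{(k)}|=O_k(nM^{2k-2})\,\bar u^{(1)}$, which is linear in $n$.

• The results separate the roles of the conditions. Monotonicity and robustness control the signed totals $A^{(k)}$. The worst-case number of interactions that are salient relative to $B$ is already determined by the order condition.

## 5 Conclusion, discussions, and future challenges

We found the optimal dependence on $n$ and $M$ in the sparsity theorem of Ren et al. We also proved a sharp bound in which neither $n$ nor the cancellation ratio appears.

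Our constants are not optimized, and we do not claim a numerical gain at $n=10$, the size used in their experiments. Also, counting salient interactions does not show that the others have a small sum, as $u(S)=|S|/n$ illustrates. Finding conditions under which the small interactions can be discarded is a separate problem.

## Appendix A. Notation and classical inequalities

Let $\mathcal P_M(V)$ be the real multi-affine polynomials of degree at most $M$ in variables indexed by a finite set $V$. Write $\|g\|$ for the maximum of $|g|$ on $\{0,1\}^V$, which equals its maximum on $[0,1]^V$. Let $\mu_s$ be the product Bernoulli($s$) measure. Norms of arrays use counting measure.

The multilinear extension (Owen, 1972) of $u$ is $U(z)=\sum_SI(S)\prod_{i\in S}z_i$. Under Assumption 1, $U\in\mathcal P_M(N)$, $\|U\|=B$ and $I(S)=\partial_SU(0)$.

We use the following published inequalities.

**Markov.** A real polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le2D^2\max_{[0,1]}|P|$.

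**Khintchine** (Szarek, 1976, iterated by Minkowski's inequality). For an array $c$ on a product $V_1\times\dots\times V_\ell$ of disjoint sets and independent uniform signs $\varepsilon_i$,
$$\|c\|_2\le2^{\ell/2}\,\mathbb E\Big|\sum c_{i_1\dots i_\ell}\varepsilon_{i_1}\cdots\varepsilon_{i_\ell}\Big|.$$

**Blei** (in the form of Bayart et al., 2014, Theorem 2.1). Let $1\le j<\ell$. For $T\subseteq\{1,\dots,\ell\}$ with $|T|=j$, and $\omega\in\prod_{t\in T}V_t$, let $c_\omega$ be the array obtained by fixing the indices in $T$ to $\omega$. Put $\|c\|_T=(\sum_\omega\|c_\omega\|_2^{q_j})^{1/q_j}$. Then $\|c\|_{q_\ell}$ is at most the geometric mean of the numbers $\|c\|_T$, and hence at most their sum.

We also need a standard Bernstein–Walsh estimate.

**Lemma 1.** *Let $P$ be a complex polynomial in $m$ variables of total degree at most $D$.*

*(a) If all $|z_j|\le\varrho$, then $|P(z)|\le e^{D\varrho}\max_{[-1,1]^m}|P|$.*

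*(b) If $m=1$, then $|P(z)|\le e^{2D\sqrt{|z|}}\max_{[0,1]}|P|$.*

*Proof.* Write $z_j=\cos(\alpha_j+\mathrm i\gamma_j)$ with $\alpha_j,\gamma_j$ real. Since $|z_j|^2=\cos^2\alpha_j+\sinh^2\gamma_j$, we have $|\gamma_j|\le\varrho$. The entire function $w\mapsto P((\cos(\alpha_j+w\gamma_j))_j)$ has exponential type at most $D\varrho$, and on the real line it is bounded by $\max_{[-1,1]^m}|P|$. The Phragmén–Lindelöf principle at $w=\mathrm i$ gives (a). Applying (a) to $P(z^2)$ gives (b). ∎

Finally, let $T_d$ be the Chebyshev polynomial and define the Fejér polynomial
$$F_d(s)=\frac{1-T_d(1-2s)}{2d^2s},\qquad\text{so that}\qquad F_d(\sin^2\theta)=\frac{\sin^2d\theta}{d^2\sin^2\theta}.$$
It has degree $d-1$, satisfies $F_d(0)=1$, and obeys $0\le F_d(s)\le\min\{1,1/(d^2s)\}$ on $(0,1]$. By Lemma 1(b), $|F_d(z)|\le e^2$ for $|z|\le d^{-2}$. The Schwarz lemma then gives $|F_d(z)-1|\le(e^2+1)/20<1/2$ for $|z|\le d^{-2}/20$.

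## Appendix B. Proofs of the theorems

### B.1 Proof of Theorem 1

Here $C_p$ may change from line to line. Summing the definition of $I(S)$ gives
$$A^{(j)}=\binom nj\sum_{m=0}^j(-1)^{j-m}\binom jm\bar u^{(m)}. \tag{3}$$

**Part (a).** Assumptions 2 and 3 give $0\le\bar u^{(m)}\le m^p\bar u^{(1)}$. Hence
$$|A^{(j)}|\le\binom nj2^jj^p\,\bar u^{(1)}. \tag{4}$$
This proves (a) when $k\le r$. Since $\binom nk\le(en/k)^k$, it also proves (a) when $k>r$ and $M^2>nk$. Assume from now on that $k>r$ and $M^2\le nk$.

*Step 1: Passing to random masks.* For $X\sim\mathrm{Bin}(n,s)$, let
$$f(s)=U(s\mathbf 1)=\sum_{j=1}^MA^{(j)}s^j=\mathbb E[\bar u^{(X)}].$$
Differentiation gives $sf'(s)=\mathbb E[X(\bar u^{(X)}-\bar u^{(X-1)})]$, where the term $X=0$ is zero. For $m\ge1$, the assumptions and Bernoulli's inequality give $\bar u^{(m)}\ge\bar u^{(m-1)}\ge(1-p/m)\bar u^{(m)}$. Thus $0\le sf'(s)\le pf(s)$. On $(0,1]$, therefore, $f$ is non-negative and non-decreasing, and $f(s)/s^p$ is non-increasing.

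*Step 2: Bounding coefficients by one value of $f$.* Let $1\le d\le M$ be an integer and put $h=d^{-2}$. By Step 1, $f(s)\le f(h)\max\{1,(s/h)^p\}$. As $r+1>p$, the polynomial $fF_d^{r+1}$ is bounded by $f(h)$ on $[0,1]$. Its degree is at most $M+(r+1)d$.

On the disc $|z|\le h/20$ we have $|F_d|\ge1/2$. Lemma 1(b) and Cauchy's estimate on this disc give, for every $j$,
$$|A^{(j)}|\le(2e^2)^{r+1}e^{2M/d}(20d^2)^jf(d^{-2}). \tag{5}$$

*Step 3: Rounding the exponent down.* Take $d=M$ and $h=M^{-2}$, and put $L=(2e^2)^{r+1}e^2$. For $0<\epsilon\le1/40$, Step 1 and (5) give
$$\epsilon^pf(h)\le f(\epsilon h)\le\sum_{j=1}^r|A^{(j)}|h^j+2L(20\epsilon)^{r+1}f(h).$$
Since $r+1>p$, we can choose $\epsilon$, depending only on $p$, so that $2L(20\epsilon)^{r+1}\le\epsilon^p/2$. Absorb the last term and apply (4). Using $M^2/n\le k$, we obtain
$$f(M^{-2})\le C_p\sum_{j=1}^r(n/M^2)^j\,\bar u^{(1)}\le C_pk^r(n/M^2)^r\,\bar u^{(1)}. \tag{6}$$

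*Step 4: Conclusion.* Take $d=\lceil M/k\rceil\le2M/k$. By Step 1, $f(d^{-2})\le k^{2p}f(M^{-2})$. Then (5) and (6) yield
$$|A^{(k)}|\le C_pk^{2p}(80e^2)^k\,n^r(M/k)^{2(k-r)}\,\bar u^{(1)}.$$
Since $80e^2<600$, the factor $k^{2p}$ can be absorbed, which proves (a).

**Part (b).** If $k\le r$, take $u(S)=|S|^k$. Then $A^{(k)}=k!\binom nk\ge k!k^{-k}n^k$.

Otherwise put $\ell=k-r\ge1$. For an integer $d\ge1$, define
$$\chi(x)=\frac{d^2}2\int_0^xF_d(s)^2\,ds,\qquad \phi=1-\frac{\chi^\ell}{2\ell},\qquad Q(x)=x^r\phi(x),\qquad u(S)=Q(|S|/n).$$
The bounds on $F_d$ give $0\le\chi\le1$ and $0\le x\chi'\le1/2$ on $[0,1]$. Hence $1/2\le\phi\le1$ and $-1/4\le x\phi'\le0$. It follows that $Q$ is increasing and $Q(x)/x^p$ is non-increasing. So Assumptions 2 and 3 hold, and $0<\bar u^{(1)}\le n^{-r}$.

The polynomial $H(z)=z^r\chi(z/d^2)^\ell$ is bounded by $e^{4k}$ on the unit disc, and $H^{(k)}(0)=k!2^{-\ell}$. By Cauchy's estimate for $H^{(k+1)}$, there is $\gamma_k>0$, depending only on $k$, such that $H^{(k)}\ge k!2^{-\ell-1}$ on $[0,\gamma_k]$. If $d=1$, then $H=2^{-\ell}z^k$ and this inequality holds everywhere. Choose
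$$d=\max\Big\{1,\ \big\lfloor\min\{M/(2k),\sqrt{\gamma_kn/k}\}\big\rfloor\Big\}.$$
Then $\deg Q\le k(2d-1)\le M$, so Assumption 1 holds. By (3) and the mean value theorem for finite differences, there is $\xi\in[0,k/n]$ with
$$|A^{(k)}|=\binom nkn^{-k}|Q^{(k)}(\xi)|=\binom nkn^{-k}\frac{d^{2\ell}}{2\ell}H^{(k)}(d^2\xi)\ge\frac{k!\,k^{-k}}{2^{\ell+2}\ell}\,d^{2\ell}.$$
Finally, $d^2\ge\frac14\min\{M^2/(4k^2),\gamma_kn/k\}$. Dividing $u$ by $\bar u^{(1)}$ proves (b). ∎

### B.2 Proof of Theorem 2

As in Ren et al. (2024), $\tau R^{(k)}\le\sum_{|S|=k}|I(S)|=|A^{(k)}|/|\eta^{(k)}|$. Theorem 1(a) gives the upper bound.

For the converse, start with the function in Theorem 1(b) and put $a=|A^{(k)}|$. The system (3) is triangular, so the sums $A^{(j)}$ determine all the averages $\bar u^{(m)}$. We may therefore change the $k$-order interactions freely, provided their sum is preserved.

Let $R$ be the claimed lower bound. Spread a total magnitude $\frac a2(\eta^{-1}+1)$, with the sign of $A^{(k)}$, evenly over $\max\{R,1\}$ sets of size $k$. Give one further set the magnitude $\frac a2(\eta^{-1}-1)$ with the opposite sign, and give the remaining sets of size $k$ zero. The sum is unchanged, and the absolute sum is $a/\eta$. At least $R$ interactions are salient because $R\tau\le a/(2\eta)$. ∎

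### B.3 Proof of Theorem 3

We will keep each variable with probability about $(k/M)^2$. Lemmas 2 and 3 bound mixed norms of the surviving coefficients, and Lemma 4 recovers the full sum from them.

Fix $0<\rho\le1/4$, and let $J\subseteq V$ contain each element independently with probability $\rho$. For a partition $V=V_1\sqcup\dots\sqcup V_\ell$ and $g\in\mathcal P_M(V)$, define the array
$$a[g]=\big(\partial_{i_1}\cdots\partial_{i_\ell}g(0)\big)_{i_1\in V_1,\dots,i_\ell\in V_\ell}.$$
For an array $c$, let $c^J$ retain the entries whose indices all lie in $J$ and set the others to zero. All families below are finite.

**Lemma 2.** *Suppose $g_\omega\in\mathcal P_M(V)$ and $\sum_\omega|g_\omega(y)|\le K$ for all $y\in\{0,1\}^V$. Then $a_\omega=\nabla g_\omega(0)$ satisfies*
$$\sum_\omega\mathbb E\|a_\omega^J\|_2\le e^{16+4M\sqrt\rho}K.$$

*Proof.* Put $\beta=\sqrt\rho\le1/2$. For a vector $a$, define
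$$b_l=\beta^{-1}\,\mathbb E\big[a^J_l/\|a^J\|_2\big],\qquad\text{with }0/0=0.$$
The variable inside the expectation is bounded by one and vanishes unless $l\in J$. Thus $|b_l|\le\beta$, and Cauchy–Schwarz gives $b_l^2\le\mathbb E[(a_l^J)^2/\|a^J\|_2^2]$. Consequently,
$$\|b\|_\infty\le\beta,\qquad\|b\|_2\le1,\qquad\mathbb E\|a^J\|_2=\beta\langle a,b\rangle. \tag{7}$$

We next use a biased variant of the classical Riesz product with imaginary coefficients. Define polynomials in two variables $t,\zeta$ by
$$s=t^2+\zeta^2+\beta^2,\qquad z_l(t,\zeta)=s+\mathrm i\zeta b_l-b_l^2(1+\mathrm it/\beta).$$
For real $t,\zeta\in[-1/2,1/2]$, we have $0<s\le3/4$ and $\operatorname{Re}z_l=s-b_l^2$. Also,
$$(\operatorname{Im}z_l)^2\le b_l^2(|\zeta|+|t|)^2\le2b_l^2(s-\beta^2).$$
It follows that
$$|z_l|^2\le s^2+b_l^2(b_l^2-2\beta^2)\le s^2,\qquad |1-z_l|^2\le(1-s)^2+2b_l^2\le(1-s)^2e^{32b_l^2}.$$
Every multi-affine $g$ satisfies $g(z)=\sum_{y\in\{0,1\}^V}g(y)\prod_lz_l^{y_l}(1-z_l)^{1-y_l}$. Since $\|b\|_2\le1$, we conclude that
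$$|g(z(t,\zeta))|\le e^{16}\,\mathbb E_{\mu_s}|g|. \tag{8}$$
The measure $\mu_s$ in (8) does not depend on $b$.

Apply this construction to each $a_\omega$, obtaining $b^\omega$ and $z^\omega$, and put
$$P(t,\zeta)=\sum_\omega g_\omega(z^\omega(t,\zeta)).$$
This polynomial has total degree at most $2M$. By (8), it is bounded by $e^{16}K$ on $[-1/2,1/2]^2$. After rescaling, Lemma 1(a) bounds it by $e^{16+4M\beta}K$ for complex $|t|,|\zeta|\le\beta$.

At $t=\mathrm i\beta$ we have $z_l^\omega=\zeta^2+\mathrm i\zeta b_l^\omega$. Hence $\partial_\zeta P(\mathrm i\beta,0)=\mathrm i\sum_\omega\langle a_\omega,b^\omega\rangle$. By (7) and Cauchy's estimate on $|\zeta|=\beta$,
$$\sum_\omega\mathbb E\|a_\omega^J\|_2=\beta\,|\partial_\zeta P(\mathrm i\beta,0)|\le e^{16+4M\beta}K.\qquad∎$$

**Lemma 3.** *Let $V=V_1\sqcup\dots\sqcup V_\ell$. Suppose $g_\omega\in\mathcal P_M(V)$ and $\sum_\omega|g_\omega(y)|^{4/3}\le K^{4/3}$ for all $y\in\{0,1\}^V$. Then*
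$$\Big(\sum_\omega\mathbb E\|a[g_\omega]^J\|_2^{4/3}\Big)^{3/4}\le6^\ell e^{4M\sqrt\rho}K.$$

*Proof.* Fix $s\in[\rho,1/2]$ and let $y\sim\mu_s$. All $L^q$ norms refer to this measure.

We first check that the first-order projection is bounded uniformly in $s$, a special case of Bourgain (1980). For a function $g$ of one block of variables, put $D_ig=\mathbb E[g\mid y_i]-\mathbb Eg$ and $\Pi g=\sum_iD_ig$. The map $g\mapsto(D_ig)_i$ has norm at most $1$ from $L^2$ to $\ell_2(L^2)$, and at most $2$ from $L^\infty$ to $\ell_\infty(L^\infty)$. Riesz–Thorin interpolation gives $\sum_i\|D_ig\|_{L^4}^4\le4\|g\|_{L^4}^4$. The $D_ig$ are independent and centred, so for real $g$,
$$\|\Pi g\|_{L^4}^4\le3\Big(\sum_i\|D_ig\|_{L^2}^2\Big)^2+\sum_i\|D_ig\|_{L^4}^4\le7\|g\|_{L^4}^4.$$
As $\Pi$ is self-adjoint, its norm on $L^{4/3}$ is at most $2$.

Now let $g\in\mathcal P_M(V)$. Let $c(s)$ be the array with entries $\partial_{i_1}\cdots\partial_{i_\ell}g(s\mathbf 1)$, and let $\Lambda$ be the associated $\ell$-linear form. Taylor expansion at $s\mathbf 1$ shows that applying $\Pi$ in every block turns $g$ into $\Lambda(y-s\mathbf 1)$. By Fubini's theorem,
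$$\|\Lambda(y-s\mathbf 1)\|_{L^{4/3}}\le2^\ell\|g\|_{L^{4/3}}.$$

Let $y'$ be an independent copy of $y$. Expanding block by block writes $\Lambda(y-y')$ as a signed sum of $2^\ell$ variables, each distributed as $\Lambda(y-s\mathbf 1)$. The coordinates $y_i-y_i'$ are independent uniform signs, each retained with probability $2s(1-s)\ge\rho$. Apply Khintchine's inequality conditionally on the retained set, which can be coupled to contain $J$. This gives
$$\big(\mathbb E\|c(s)^J\|_2^{4/3}\big)^{3/4}\le2^{\ell/2}4^\ell\|g\|_{L^{4/3}}\le6^\ell\|g\|_{L^{4/3}}.$$

Equip families of arrays with the norm $\mathcal N((c_\omega))=(\sum_\omega\mathbb E\|c_\omega^J\|_2^{4/3})^{3/4}$. We have shown that the vector-valued polynomial $s\mapsto(c_\omega(s))_\omega$, of degree at most $M$, has norm at most $6^\ell K$ on $[\rho,\rho+1/4]$.

Compose it with a norm-one linear functional that attains its norm at $s=0$, and substitute $s=\rho+x/4$. Lemma 1(b) at $x=-4\rho$ gives $\mathcal N((c_\omega(0)))\le6^\ell e^{4M\sqrt\rho}K$. Since $c_\omega(0)=a[g_\omega]$, the lemma follows. ∎

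A *section* of an array is obtained by fixing some of its indices, possibly none or all. Restriction to $J$ acts only on the free indices.

**Lemma 4.** *Let $a$ be an array on a product of $k$ disjoint sets, and let $1<q\le2$. If $\mathbb E\|c^J\|_q\le K$ for every section $c$ of $a$, then $\rho^k\|a\|_q^q\le2^kK^q$.*

*Proof.* Give a section $c$ with $\ell$ free indices the weight $\rho^\ell\|c\|_q^q$. Choose $c$ of maximal weight $W$. We may assume $W>0$. Then $Z=\|c^J\|_q^q$ has mean $W$, and
$$\mathbb EZ^2=\sum_{\mathbf i}\rho^\ell|c_{\mathbf i}|^q\sum_{\mathbf i'}\rho^{\#\{t\,:\,i_t'\ne i_t\}}|c_{\mathbf i'}|^q.$$
Split the inner sum according to the set of positions where $\mathbf i'$ differs from $\mathbf i$. Each of the $2^\ell$ parts is at most the weight of a section of $a$, hence at most $W$. So $\mathbb EZ^2\le2^kW^2$. Hölder's inequality now gives
$$W^{2q-1}\le(\mathbb EZ^{1/q})^q(\mathbb EZ^2)^{q-1}\le K^q2^{k(q-1)}W^{2q-2}.$$
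Therefore $\rho^k\|a\|_q^q\le W\le2^kK^q$. ∎

**Proof of the first inequality in (1).** We show that, for all $V$, all $M\ge k$ and all $g\in\mathcal P_M(V)$,
$$\sum_{|S|=k}|\partial_Sg(0)|^{q_k}\le(\kappa_kM/k)^{2k}\|g\|^{q_k}, \tag{9}$$
with constants $\kappa_k\ge1$. We will have $\kappa_1=2$, then $\kappa_2$ determined by $\kappa_1$, and then a single value for all $k\ge3$ determined by $\kappa_1$ and $\kappa_2$. Thus the constants do not accumulate.

For $k=1$, apply Markov's inequality to $x\mapsto g(x\mathbf 1_E)$, first with $E=\{i:\partial_ig(0)>0\}$ and then with its complement. This gives $\|\nabla g(0)\|_1\le4M^2\|g\|$.

Let $k\ge2$ and $\|g\|\le1$. Set $\rho=(k/(2M))^2$, so that $e^{4M\sqrt\rho}=e^{2k}$. Fix a partition $V=V_1\sqcup\dots\sqcup V_k$ into non-empty blocks, and let $c$ be a section of $a[g]$ with $\ell$ free indices. Then $c=a[G]$, where $G$ is obtained by differentiating $g$ in the fixed indices and setting the variables of their blocks to zero. A derivative of a multi-affine function is a difference of two values, so $\|G\|\le2^k$.

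If $\ell=0$, then $|c|\le2^k$. If $\ell=1$, then $\mathbb E\|c^J\|_{q_k}\le\rho\|c\|_1\le k^22^k$.

If $\ell\ge2$, put $j=1$ when $\ell=2$ and $j=2$ when $\ell\ge3$. Since $q_\ell\le q_k$, Blei's inequality gives
$$\|c^J\|_{q_k}\le\|c^J\|_{q_\ell}\le\sum_{|T|=j}\|c^J\|_T.$$
Fix $T$ and write $G=G(x,y)$, where $x$ consists of the variables in the blocks of $T$. For $\omega\in\prod_{t\in T}V_t$, put $g_\omega(y)=\partial_\omega G(0,y)$, so that $a[g_\omega]=c_\omega$. For each Boolean $y$, apply (9) at order $j<k$ to $G(\cdot,y)$. As $2j/q_j=j+1$, this gives
$$\Big(\sum_\omega|g_\omega(y)|^{q_j}\Big)^{1/q_j}\le(\kappa_jM/j)^{j+1}2^k.$$

The indices of $\omega$ all lie in $J$ with probability $\rho^j$, independently of the other blocks. Use Jensen's inequality, followed by Lemma 2 if $j=1$ and Lemma 3 if $j=2$:
$$\begin{aligned}\mathbb E\|c^J\|_T&\le\Big(\rho^j\sum_\omega\mathbb E\|c_\omega^J\|_2^{q_j}\Big)^{1/q_j}\\&\le e^{16}6^ke^{2k}2^k\big(\sqrt\rho\,\kappa_jM/j\big)^{j+1}\le e^{16}(12e^2)^k(\kappa_jk)^3.\end{aligned}$$

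There are at most $k^2$ choices of $T$. Hence every section satisfies $\mathbb E\|c^J\|_{q_k}\le D^k$, where $D\ge1$ depends only on $\kappa_1$ if $k=2$, and only on $\kappa_1,\kappa_2$ if $k\ge3$. Lemma 4 yields
$$\|a[g]\|_{q_k}^{q_k}\le2^kD^{2k}(2M/k)^{2k}.$$
This bound is trivial for partitions with an empty block.

Finally, assign the variables independently and uniformly to the $k$ blocks. A given $k$-set meets every block with probability $k!/k^k\ge e^{-k}$. Averaging proves (9) with $\kappa_k=2\sqrt{2e}\,D$. Taking $g=U$ gives the first inequality in (1).

**Proof of the second inequality in (1).** Put
$$P(s)=s^k(1-s)^k\sum_{|S|=k}\big(\partial_SU(s\mathbf 1)\big)^2.$$
The products $\prod_{i\in S}(y_i-s)$ are orthogonal under $\mu_s$, with squared norms $(s(1-s))^{|S|}$. Taylor expansion at $s\mathbf 1$ therefore gives $0\le P(s)\le\mathbb E_{\mu_s}U^2\le\sigma^2$ on $[0,1]$.

The polynomial $P$ has degree at most $2M$, and its coefficient of $s^k$ is $\sum_{|S|=k}I(S)^2$. Lemma 1(b) and Cauchy's estimate on the circle of radius $(k/(2M))^2$ bound this coefficient by $(2eM/k)^{2k}\sigma^2$.

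The bounds on $R^{(k)}$ follow from $\tau^qR^{(k)}\le\sum_{|S|=k}|I(S)|^q$ with $q=q_k$ and $q=2$. ∎

### B.4 Proof of Theorem 4

Define the positive integers
$$t_0=\big\lfloor(8^k\tau)^{-2/(k+1)}\big\rfloor,\qquad d=\Big\lfloor\min\Big\{\frac Mk,\sqrt{\frac n{2k}}\Big\}\Big\rfloor,\qquad t=\min\Big\{t_0,\Big\lfloor\frac n{2kd^2}\Big\rfloor\Big\}.$$
Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get
$$td^2\ge\min\Big\{\frac n{8k},\ \frac{t_0M^2}{4k^2}\Big\}\ge\frac1{512}\min\Big\{\frac nk,\ \frac{M^2}{k^2}\tau^{-2/(k+1)}\Big\}. \tag{10}$$

**Construction.** Choose disjoint sets $E_{j,l}^\pm\subseteq N$ of size $d^2$, for $1\le j\le k$ and $1\le l\le t$. Call the union of the sets with first index $j$ the $j$-th group. The polynomial $\psi(x)=d^2xF_d(x)$ has degree $d$, maps $[0,1]$ into $[0,1]$, and vanishes at zero. Since $d\arcsin(1/d)\in[1,\pi/2]$, we have $\psi(d^{-2})\ge\sin^21>1/2$. Define
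$$Y_{j,l}(S)=\psi\big(|S\cap E_{j,l}^+|/d^2\big)-\psi\big(|S\cap E_{j,l}^-|/d^2\big)\in[-1,1].$$

By the Kahane–Salem–Zygmund argument, there is a $k$-linear form $\Lambda$ on $(\mathbb R^t)^k$ with coefficients $\pm1$ that is bounded by $L=2\sqrt k\,t^{(k+1)/2}$ on $[-1,1]^{kt}$. Indeed, for random signs, Hoeffding's inequality bounds the failure probability at each vertex by $2e^{-2kt}$, and $2^{kt}\cdot2e^{-2kt}<1$. Put
$$w(S)=\frac{\Lambda(Y_1(S),\dots,Y_k(S))}L,\qquad u(S)=\frac12\Big(\frac{|S|}n+w(S)\Big).$$

**The assumptions hold.** We have $u(\emptyset)=0$ and $|u|\le1$, and $u$ has degree at most $kd\le M$. Exchanging $E_{1,l}^+$ with $E_{1,l}^-$ for every $l$ preserves $|S|$ and negates $w$. Hence $\bar u^{(m)}=m/(2n)$, and Assumptions 1–3 hold with $p=1$.

**Many interactions are salient.** There are $(2td^2)^k$ sets $S$ consisting of one variable from each group. On every proper subset of such an $S$, $w$ vanishes. So the interaction of $w$ at $S$ is $w(S)=\pm\psi(d^{-2})^k/L$, and by the exchange above exactly half of these signs are positive. The term $|S|/n$ has non-negative interactions. For the positive half, therefore,
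$$I(S)\ge\frac1{2^{k+1}L}\ge8^{-k}t^{-(k+1)/2}\ge\tau.$$
Thus $R^{(k)}\ge(td^2)^k$, and (10) proves the first assertion.

**The version with $\sigma\le1$.** Use instead $t_0=\lfloor(8^k\tau)^{-2/k}\rfloor$ and $L=t^{k/2}$. Two distinct products $\prod_jY_{j,l_j}$ and $\prod_jY_{j,l_j'}$ are orthogonal under the uniform measure on sets of any fixed size. To see this, choose $j$ with $l_j\ne l_j'$ and exchange $E_{j,l_j}^+$ with $E_{j,l_j}^-$, which negates only the first product.

Hence $\mathbb E_{|S|=m}[w(S)^2]\le1$ for every $m$, and $\sigma\le1$. The degree and the averages are as before, and the same sets satisfy $I(S)\ge8^{-k}t^{-k/2}\ge\tau$. Inequality (10) holds with $2/k$ in place of $2/(k+1)$, which completes the proof. ∎
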